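\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\rt}{\mathrm{root}}

\title{A Constant-Competitive Truthful Secretary Mechanism\\ for Gross Substitutes Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online combinatorial auction, $m$ items are sold to a known number of bidders who arrive in uniformly random order and must be served at once. Reiffenh\"auser gave a truthful $e$-competitive mechanism for bidders who want a single item, and asked for an extension to bidders who want bundles. We give a universally truthful, $100$-competitive posted-price mechanism for all monotone gross substitutes valuations. The best previous bound we know for this class is the $O(\log\log m)$ that Rubinstein and Singla proved for XOS valuations. Our constant also holds for independent gross substitutes bidders who arrive in any fixed, known order, given one sample per bidder.

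The mechanism spreads the items over a tree of nested markets and prices each level with a fresh sample. Both the sample sizes and the pricing errors form geometric series, so the depth of the tree does not enter the ratio.

For unit-demand bidders we also extend Reiffenh\"auser's theorem to items with several copies. With at least $B$ copies of each item, a universally truthful mechanism obtains a $1-O(1/\sqrt B)$ fraction of the optimum, for any number of items.
\end{abstract}

\section{Introduction}
A seller owns $m$ items and meets $n$ bidders, one after another and in uniformly random order. Each bidder has a private value for every bundle. On his arrival, the seller must fix what he receives and what he pays. The seller wants to maximize the sum of the bidders' values, and needs a mechanism in which no bidder gains by lying.

If each bidder wants at most one item, this is online weighted bipartite matching. Reiffenh\"auser~\cite{R19} showed that it has a truthful mechanism with the optimal competitive ratio $e$. Her proof rests on the fact that the set of unsold items is independent of the set of arrived bidders. As she points out, this independence is lost once a bidder can take two items, and she leaves combinatorial auctions as an open direction. Without incentives, the ratio $e$ extends to submodular valuations~\cite{KRTV13}. With incentives, the best known ratio for those valuations grows with $m$~\cite{RS26}.

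We obtain a constant ratio for \emph{gross substitutes} valuations~\cite{KC82}. These are the valuations for which raising the prices of some items never makes a bidder give up another item. They form the standard domain for Walrasian equilibria~\cite{GS99}. They include unit-demand, additive and $k$-demand valuations, assignment (OXS) valuations and weighted matroid rank functions. There is no bound on the size of a bundle.

The difficulty is that one purchase can remove many items, after which many later bidders turn to their second choices together. A price that protected an item against the sample then no longer protects it. Earlier mechanisms learn prices in a growing number of rounds, each of which uses an equal share of the bidders. We also use many rounds, but the early ones take place in very small markets and need only very small samples.

\section{Related Work}
The ratio $e$ is optimal already for one item (see~\cite{Dynkin63,R19}). Kesselheim et al.~\cite{KRTV13} attained it for weighted bipartite matching and for submodular combinatorial auctions. B\'erczi et al.~\cite{BDLSV26} extended this to XOS valuations under a linear matroid constraint. These results do not address incentives. Feldman et al.~\cite{FMMR25} describe the matching mechanism of~\cite{R19} as the frontier for truthful mechanisms in combinatorial secretary problems.

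Gross substitutes valuations are submodular, and submodular valuations are XOS. For XOS bidders in random order, Krysta and V\"ocking~\cite{KV12} gave a truthful mechanism with a logarithmic ratio. Learning prices from successive batches of bidders improved this to $O((\log\log m)^2)$~\cite{AS19,AKS21}, and recently to $O(\log\log m)$ in work of Rubinstein and Singla~\cite{RS26}. We know of no better bound in the literature for gross substitutes.

In the single-sample model, D\"utting et al.~\cite{DFLLR21} gave a truthful constant-competitive mechanism for unit-demand bidders. For XOS bidders, one sample gives a constant ratio without truthfulness~\cite{DKLRS24}, and even the optimal ratio $2$~\cite{CZ26}. With truthfulness, the best known results are a ratio of $2+\varepsilon$ from $O_\varepsilon(\log\log m)$ samples and a ratio of $O(\log\log m)$ from one sample~\cite{RS26}.

For one item with $B$ copies, Kleinberg~\cite{Kleinberg05} showed that the best fraction of the optimum is $1-\Theta(1/\sqrt B)$. Optimal comparison-based rules were studied by Buchbinder, Jain and Singh~\cite{BJS14} and by Chan, Chen and Jiang~\cite{CCJ15}. The latter also apply them to non-strategic matching with capacities. For $m$ different items, the truthful mechanism of Kesselheim et al.~\cite{KRTV14} for packing problems obtains the fraction $1-O(\sqrt{\log m/B})$.

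\section{Notation and Preliminaries}

\paragraph{Problem Definition}
Let $I$ be the set of $n$ bidders and $J=\{1,\dots,m\}$ the set of items. Bidder $i$ has a monotone valuation $v_i:2^J\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. We write $\OPT$ for the maximum of $\sum_i v_i(O_i)$ over disjoint bundles $O_i$. In the \emph{secretary model}, the valuations are arbitrary, $n$ is known, and the arrival order is uniformly random. In the \emph{single-sample model}, the valuations are drawn independently from unknown distributions and the order is fixed and known. The mechanism is given one independent sample from each distribution. A mechanism is $c$-competitive if its expected welfare is at least $\OPT/c$, or $\E[\OPT]/c$ in the second model.

We write $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$, and $p(S)$ for $\sum_{j\in S}p_j$. A maximum over the empty set is $0$.

\paragraph{Strategic Setting}
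A bidder's utility is his value minus his payment. He can misreport his valuation but has no control over his arrival time. A mechanism is \emph{universally truthful} if a truthful report maximizes his utility for every arrival order, all reports of the others, and every outcome of the mechanism's coins and samples.

\paragraph{Gross Substitutes}
A bundle is \emph{demanded} at prices $p$ if it maximizes $v(S)-p(S)$. The valuation $v$ is \emph{gross substitutes} if, whenever $0\le p\le p'$ and $S$ is demanded at $p$, some bundle demanded at $p'$ contains $\{j\in S:p_j=p'_j\}$. We use two known facts. Such valuations are submodular~\cite{GS99}, and the greedy algorithm finds a demanded bundle with polynomially many value queries (see~\cite{PL17}).

Each item on sale will have a price $p_j\ge0$ and a distinct positive integer \emph{rank} $\rho_j$, used to break ties. For a set $A$ of such items let
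\[u_i(A)=\max_{S\subseteq A}\ \bigl(v_i(S)-p(S)\bigr),\]
and let the \emph{choice} $C_i(A)$ be the maximizer with the smallest $\sum_{j\in S}2^{\rho_j}$. For any item $j\notin A$, the \emph{bid} of $i$ for $j$ given $A$ is
\[b_i(j\mid A)=\max_{S\subseteq A}\ \bigl(v_i(S+j)-p(S)\bigr)-u_i(A)\ \ge 0 .\]
This is the most he would pay for $j$ when $A$ is also on offer.

\begin{lemma}\label{lem:choice}
The following hold for a gross substitutes bidder.
\begin{enumerate}
\item[(a)] If $j\in A\subseteq A'$ and $j\in C(A')$, then $j\in C(A)$.
\item[(b)] Let $j\notin A$. If $p_j<b(j\mid A)$, then $j\in C(A+j)$. If $p_j>b(j\mid A)$, then $j\notin C(A+j)$. The latter also holds for $p_j=b(j\mid A)$ if $j$ has a higher rank than all of $A$. Whenever $j\notin C(A+j)$, we have $C(A+j)=C(A)$.
\item[(c)] If $A\subseteq A'$ and $j\notin A'$, then $b(j\mid A')\le b(j\mid A)$.
\item[(d)] Let $S=C(A)$. Then $\sum_{j\in S}b(j\mid A-j)\le v(S)$, and $v(S+j)-v(S)\le b(j\mid A-j)$ for every item $j\notin S$.
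\end{enumerate}
\end{lemma}
\begin{proof}
(a) Add $\eta2^{\rho_\ell}$ to each price $p_\ell$. For small $\eta>0$, the bundles $C(A)$ and $C(A')$ become the unique best subsets of $A$ and $A'$. Price the items outside $A'$ above $v(J)$, so that $C(A')$ is demanded. Now also raise the prices on $A'\setminus A$ above $v(J)$. The only demanded bundle is then $C(A)$, and by gross substitutes it contains $j$.

(b) The best subset of $A+j$ containing $j$ has utility $u(A)+b(j\mid A)-p_j$, and the best one without $j$ has utility $u(A)$. All statements follow from this and the tie-breaking rule.

(c) Otherwise, pricing $j$ strictly between the two bids and applying (b) would contradict (a).

(d) For $j\in S$, the formula in (b) gives $b(j\mid A-j)=p_j+u(A)-u(A-j)$. Since $u(A-j)\ge v(S-j)-p(S-j)$, this is at most $v(S)-v(S-j)$. By submodularity these differences sum to at most $v(S)$. For $j\notin S$ we have $u(A-j)=v(S)-p(S)$, and the claim follows by using $S$ in the definition of the bid.
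\end{proof}

\paragraph{Sequential Sales}
A \emph{sequential sale} consists of a stock of priced items, an ordered set of bidders, and a \emph{permitted set} $E_i$ for each bidder. In turn, bidder $i$ is \emph{offered} the set $A_i$ of unsold stock items in $E_i$, and buys $C_i(A_i)$. The next lemma is a standard comparison for substitutes, in the spirit of~\cite{KC82}.

\begin{lemma}\label{lem:stock}
Adding items to the stock, with everything else unchanged, does not remove any item from any offer.
\end{lemma}
\begin{proof}
Let $U$ and $U'$ be the unsold sets in the smaller and the larger sale. Initially $U\subseteq U'$. Suppose this holds before the turn of $i$. If he buys some $j\in U$ in the larger sale, he also buys it in the smaller one, by Lemma~\ref{lem:choice}(a). So the inclusion is preserved.
\end{proof}

\paragraph{Online Mechanisms}
After a sampling phase, the mechanism of~\cite{R19} gives each arriving bidder his share of an optimal allocation of the unsold items among all bidders seen so far. With VCG payments, this rule is truthful for any valuations. The following example shows that it is not constant-competitive for gross substitutes.

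There are $n-1$ ordinary bidders, an item $j^*$, and an item $j_{i,z}$ for each ordered pair of distinct ordinary bidders. Bidder $i$ gives weight $10$ to each of the $n-2$ items $j_{i,z}$ and weight $w_i\in(2,3)$ to $j^*$, where the $w_i$ are distinct. His value is the total weight of the at most $n-2$ heaviest of these items that he holds, plus $1$ for each item $j_{z,i}$ that he holds. This is a weighted matroid rank function. One special bidder wants only $j^*$, at a value that dominates everything else.

Consider the steps before the special bidder arrives, and suppose that items of zero marginal value are not handed out. The first bidder $z$ after the sample takes his own weight-$10$ items, and also $j_{i,z}$ for every $i$ yet to come. From then on, each bidder $i$ who arrived after the sample has marginal value $w_i$ for $j^*$, while the sampled bidders have marginal value $0$. So $j^*$ survives the first $\ell$ bidders after the sample only if $w_z$ is the largest of their weights. This has probability $1/\ell$. For any sample length, the special bidder therefore receives $j^*$ with probability $O(\log n/n)$.

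\section{Our Results}
\begin{theorem}\label{thm:main}
For bidders with monotone gross substitutes valuations, there is a universally truthful, $100$-competitive mechanism in the secretary model. The same holds in the single-sample model, for every fixed and known arrival order. The mechanism offers each bidder a subset of the unsold items at posted prices, and uses polynomially many value queries.
\end{theorem}

Theorem~\ref{thm:main} covers many more valuations than~\cite{R19}, but with a larger constant. Our second result stays with unit-demand bidders. It contains the theorem of~\cite{R19}, and addresses the case of item multiplicities that is also raised there.

Consider online rules that see only the relative order of $N$ randomly ordered candidates and pick at most $B$ of them. Let $r_B(N)$ be the largest expected fraction of the $B$ best candidates that such a rule picks, and let $r_B=\liminf_{N}r_B(N)$. Then $r_1=1/e$~\cite{Dynkin63} and $r_B\ge1-5/\sqrt B$~\cite{Kleinberg05}.

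\begin{theorem}\label{thm:copies}
Suppose that the bidders are unit-demand and item $j$ has $B_j\ge1$ copies. For every $\varepsilon>0$, there is a universally truthful mechanism in the secretary model with expected welfare at least $(\min_j r_{B_j}-\varepsilon)\,\OPT$.
\end{theorem}

Theorem~\ref{thm:copies} follows from a short extension of the argument of~\cite{R19}, given in Section~\ref{sec:copies}. Most of the paper is devoted to Theorem~\ref{thm:main}.

Several ingredients of its proof are known. Random subsets of the items are offered in~\cite{KV12}. Prices are learned from fresh batches of bidders in~\cite{AS19,AKS21,RS26}, and the last of these varies one item's price in a simulated sale. A separate sample sets protective base prices in~\cite{DKLRS24}. Random multipliers with density proportional to $1/z$ are familiar from the analysis of first-price auctions~\cite{ST13}. The passage to a single sample follows~\cite{AKW14}. What we add is the tree of nested markets, the rule for closing items, and the resulting contraction in Lemma~\ref{lem:contract}.

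\section{The Mechanism}
We first describe the mechanism for bidders numbered $1,\dots,n$, assuming that the valuations of those who serve as a sample are available at the start. Every sale processes its bidders in the order of their numbers. The online implementations follow at the end of this section.

\paragraph{The Tree}
Let $L\ge0$ be the least integer with $16^{4L}\ge m$. We use the complete $256$-ary tree with levels $0,\dots,L$. The nodes of level $k$ are the words of length $k$ over $\{1,\dots,256\}$, and the root is the empty word. Put
\[\sigma_k=\tfrac{15}{16}\cdot16^{-3k},\qquad\theta_k=16^{-(k+6)},\qquad\lambda_k=1+\ln(1/\theta_k).\]

Each item $j$ independently draws a \emph{home} $h(j)$. Each node of level $k$ is drawn with probability $\sigma_k$. Since $\sum_k256^k\sigma_k<1$, some probability remains, and in that case the item has no home and is not sold. An item with a home on level $k$ gets the rank $(L-k)m+j$. It also draws a multiplier $\xi_j$, which equals $1$ with probability $1/\lambda_k$ and has density $1/(\lambda_kz)$ on $[\theta_k,1)$.

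\paragraph{Buyers and Panels}
There is one \emph{buyer seat} for each leaf. For each level $k$ there are also $16^k$ \emph{panels}, and each of them has one seat for each word of length $L-k$. Every bidder independently draws a seat, each seat with probability $\frac{15}{31}256^{-L}$. These probabilities sum to $\frac{15}{31}(1+\sum_{k\le L}16^{-k})<1$, and with the remaining probability the bidder is idle. Several bidders may share a seat. Only the \emph{buyers}, those on buyer seats, can receive items.

A \emph{$k$-group} is a set of bidders, each labelled with a word of length $L-k$. A panel of level $k$ is a $k$-group. For a node $\beta$ of level $k$, the buyers at the leaves in its subtree form a $k$-group $R_\beta$, labelled by the rest of their leaf's word. Let $G$ be a $k$-group and let $\gamma=\beta c$ be a child of $\beta$. Then $G[\gamma]$ is the $(k+1)$-group of those members whose label begins with $c$, with this letter deleted. In particular, $R_\beta[\gamma]=R_\gamma$.

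\paragraph{The Market at a Node}
Call an item \emph{pending} at $\beta$ if it does not have its home at a proper descendant of $\beta$. Algorithm~\ref{alg:node} works from the leaves upwards. For a node $\beta$ of level $k$, it defines thresholds $\tau_j(\beta)$ and the prices of the items with home $\beta$. For any $k$-group $G$, it also defines a sale, together with a \emph{closed set} $Z_i(\beta,G)$, a permitted set $E_i(\beta,G)$ and an offer $A_i(\beta,G)$ for each $i\in G$.

\begin{algorithm}[ht]
\caption{The market at a node $\beta$ of level $k$}\label{alg:node}
For $i\in G$, let $\gamma$ be the child of $\beta$ with $i\in G[\gamma]$. Write $Z_i^-,E_i^-,A_i^-$ for his three sets at $(\gamma,G[\gamma])$. If $\beta$ is a leaf, these three sets are empty.
\begin{enumerate}
\item \textbf{Entering bids.} For each pending item $j$, let
\[y_{ij}(\beta,G)=\begin{cases}b_i(j\mid A_i^-)&\text{if }j\notin Z_i^-,\\0&\text{otherwise,}\end{cases}\qquad Y_j(\beta,G)=\max_{i\in G}y_{ij}(\beta,G).\]
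\item \textbf{Prices} (the same for all $G$). For each pending item $j$, let $\tau_j(\beta)$ be the maximum of $Y_j(\beta,P)$ over the panels $P$ of level $k$. If $h(j)=\beta$, set $p_j=\xi_j\tau_j(\beta)$.
\item \textbf{Closing.} Let
\[Z_i(\beta,G)=Z_i^-\cup\{j\text{ pending}:\ y_{i'j}(\beta,G)>\tau_j(\beta)\text{ for some }i'\in G\text{ with }i'<i\}.\]
\item \textbf{Sale.} Let $E_i(\beta,G)=E_i^-\cup\{j:h(j)=\beta,\ j\notin Z_i(\beta,G)\}$. Run a new sequential sale to $G$ with these permitted sets. Its stock consists of all items whose home is $\beta$ or a descendant of $\beta$. Call it $\mathrm{Sale}(\beta,G)$, and call its offers $A_i(\beta,G)$.
\end{enumerate}
\end{algorithm}

The mechanism carries out $\mathrm{Sale}(\rt,R_\rt)$ and charges the posted prices. All other sales are simulations. So a buyer is offered only items on the path from his leaf to the root. The closing rule imitates the secretary algorithm: the first bidder to beat an item's threshold still has access to it, and those after him do not.

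\begin{proposition}\label{prop:core}
For every profile of monotone gross substitutes valuations and every numbering of the bidders, the expected welfare of $\mathrm{Sale}(\rt,R_\rt)$ is at least $\OPT/100$.
\end{proposition}

\paragraph{Feasibility and Truthfulness}
Only one sale is carried out, so no item is assigned twice. Thresholds and prices depend only on the homes, the multipliers and the panels. Once they are fixed, induction over the levels gives the following \emph{prefix property}. The sets $Z_i,E_i,A_i$ at $(\beta,G)$ are determined by the label of $i$ and by the members of $G$ before $i$. The bids $y_{ij}$ depend in addition only on $v_i$.

A buyer's offer can therefore be computed before he reports, and he receives a best bundle from it at fixed prices. All other bidders receive nothing and pay nothing. Hence the mechanism is universally truthful.

There are $O(\sqrt m)$ nodes and panels, so polynomially many sales are simulated. Each choice or bid takes at most two demand computations, where ties are handled by treating the perturbation in Lemma~\ref{lem:choice}(a) symbolically. Thus polynomially many value queries suffice.

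\paragraph{Online Implementation}
We now derive Theorem~\ref{thm:main} from Proposition~\ref{prop:core}.

In the secretary model, first draw seats for the numbers $1,\dots,n$. Hand out the numbers to the arriving bidders as follows: first those without a buyer seat, then those with one, each part in increasing order. All panels are then complete before the first buyer arrives, and the buyers arrive in the order of their numbers. Whatever seats were drawn, the bijection between bidders and numbers is uniformly random. It is therefore independent of the seats of the numbers, and we can condition on it and apply the proposition.

In the single-sample model, number the bidders in their order of arrival, and represent each non-buyer by his sample. Consider the profile formed by the buyers' true valuations and the others' samples. It has the same distribution as the true profile and is independent of the seats. Conditioning on it and applying the proposition gives expected welfare at least $\E[\OPT]/100$.

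\section{The Mechanism's Exchangeability Property}
\subsection{Assumptions and Definitions}
Until the end of Section~\ref{sec:proof}, the valuations and the numbering are fixed. We first note that, in Algorithm~\ref{alg:node},
\begin{equation}\label{eq:nested}
A_i^-\subseteq A_i(\beta,G).
\end{equation}
Indeed, without the items whose home is $\beta$, the sale splits into the separate sales at the children of $\beta$. Now apply Lemma~\ref{lem:stock}.

To study one item, we compare with the run from which it is missing.

\begin{definition}
The \emph{$j$-free run} uses the same seats and the same homes and multipliers for all other items, but gives $j$ no home. When $j$ is clear, we mark the objects of this run with a hat.
\end{definition}

In the $j$-free run, $j$ is pending at every node. So its bids and thresholds are defined everywhere, and it can be closed. Two facts follow from the construction.
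\begin{enumerate}
\item[(F1)] The $j$-free run is independent of $h(j)$ and $\xi_j$.
\item[(F2)] If $h(j)=\beta$, the two runs agree at all proper descendants of $\beta$. At $\beta$, they have the same entering bids, thresholds and closed sets, and the same prices for items other than $j$. The $j$-free sale at $\beta$ is the original one with $j$ removed from the stock.
\end{enumerate}

\subsection{The Exchangeability Lemma}
\begin{lemma}\label{lem:exch}
Fix an item $j$ and a node $\beta$ of level $k$. The $16^k+1$ random variables $\hat Y_j(\beta,R_\beta)$ and $\hat Y_j(\beta,P)$, for the panels $P$ of level $k$, are exchangeable. Conditioned on a given bidder $i$ having a given buyer seat in the subtree of $\beta$, the same holds with $R_\beta-i$ in place of $R_\beta$.
\end{lemma}
\begin{proof}
Condition on the homes and multipliers, and on the members and labels of all panels of levels greater than $k$. This fixes all thresholds and prices at proper descendants of $\beta$. Hence $G\mapsto\hat Y_j(\beta,G)$ is a fixed function of the $k$-group $G$.

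The bidders outside those panels still choose their seats independently, and all remaining seats are equally likely. The $16^k+1$ groups in question occupy disjoint sets of seats that carry the same labels. So their joint distribution is invariant under permutations of the groups. Fixing the seat of $i$ does not affect this argument for the other bidders.
\end{proof}

\section{Implications and Proof Outline}
Lemma~\ref{lem:exch} implies that the buyers rarely beat the threshold set by many panels. The first part of the proof uses this to show that an item has a constant chance of not being closed to its owner in the optimum. It then remains to bound how much the buyers would still pay for items that are not closed to them.

\begin{definition}
The \emph{residual bid} for $j$ at $\beta$ is
\[x_j(\beta)=\max\bigl\{b_i\bigl(j\mid\hat A_i(\beta,R_\beta)\bigr):\ i\in R_\beta,\ j\notin\hat Z_i(\beta,R_\beta)\bigr\},\]
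computed in the $j$-free run. For $k\le L$, let $\Phi_k$ be the sum of $\E[x_j(\beta)]$ over all items $j$ and all nodes $\beta$ of level $k$. Let $\Phi_{L+1}=256^Lm\,\OPT$.
\end{definition}

Let $W_k$ be the total welfare of the sales $\mathrm{Sale}(\beta,R_\beta)$ over the nodes $\beta$ of level $k$. These sales use disjoint bidders and disjoint items, so $W_k\le\OPT$. The welfare of the mechanism is $W_0$.

The second part of the proof shows that $\Phi_k$ is at most a tiny fraction of $\Phi_{k+1}$, plus a multiple of $\E[W_k]$. The multiple grows with $k$, since the lower markets are sparse, but the contraction outweighs this growth. The third part bounds $\OPT$ in terms of $\E[W_0]$ and $\Phi_0$.

\section{Proof of the Main Theorem}\label{sec:proof}
\subsection{Expected Availability}
Fix an optimal allocation $(O_i)_{i\in I}$. For a buyer $i$, let
\[T_i=\{j\in O_i:\ h(j)=\rt,\ j\notin Z_i(\rt,R_\rt)\},\]
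and let $T_i=\emptyset$ for all other bidders.

\begin{lemma}\label{lem:avail}
$\E\bigl[\sum_iv_i(T_i)\bigr]\ge0.198\,\OPT$.
\end{lemma}
\begin{proof}
Fix $i$ and $j\in O_i$, and condition on $i$ having a given buyer seat. Suppose that $j\in\hat Z_i(\rt,R_\rt)$. Then there are a node $\beta$ on the path from his leaf to the root and a bidder $i'<i$ in $R_\beta$ with $\hat y_{i'j}(\beta,R_\beta)>\hat\tau_j(\beta)$. By the prefix property, this bid is unchanged when $i$ is removed from the group. So $\hat Y_j(\beta,R_\beta-i)$ is the strict maximum of the variables in Lemma~\ref{lem:exch}. If $\beta$ is on level $k$, this has probability at most $1/(16^k+1)$. By a union bound, $j$ is closed to $i$ in the $j$-free run with probability at most
\[\sum_{k\ge0}\frac1{16^k+1}\le\frac12+\frac1{17}+\frac1{240}<0.563 .\]
Bidder $i$ is a buyer with probability $15/31$. By (F1) and (F2),
\[\Pr[j\in T_i]\ge\tfrac{15}{31}\cdot\tfrac{15}{16}\cdot0.437>0.198 .\]
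Add the items of $O_i$ one at a time in a fixed order, and let $a_j\ge0$ be the marginal value of $j$. Then $\sum_{j\in O_i}a_j=v_i(O_i)$, and submodularity gives $v_i(T_i)\ge\sum_{j\in T_i}a_j$. Take expectations and sum over $i$.
\end{proof}

\subsection{Value of the Sold Items}
Suppose that $h(j)=\beta$. If $j$ is bought in $\mathrm{Sale}(\beta,R_\beta)$, say by $i$, let its \emph{gain} be
\[g_j=b_i\bigl(j\mid A_i(\beta,R_\beta)-j\bigr).\]
Otherwise let $g_j=0$. By Lemma~\ref{lem:choice}(b), a sold item has $g_j\ge p_j$. By Lemma~\ref{lem:choice}(d) and the nonnegativity of bids,
\begin{equation}\label{eq:gains}
\sum_{j:\ h(j)\text{ is on level }k}g_j\ \le\ W_k .
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\beta$ be on level $k$. Conditioned on the $j$-free run and on $h(j)=\beta$, the expected gain of $j$ is at least $\bigl(x_j(\beta)-\theta_k\hat\tau_j(\beta)\bigr)/\lambda_k$.
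\end{lemma}
\begin{proof}
Write $x=x_j(\beta)$ and $\tau=\hat\tau_j(\beta)$, and omit the arguments $(\beta,R_\beta)$. Only $\xi_j$ is still random, and $p_j=\xi_j\tau$ by (F2). We may assume $x>\theta_k\tau$. Let $i$ be a bidder who attains $x$. Then $j\notin Z_i$, so $j$ is permitted to $i$.

By (F2) and Lemma~\ref{lem:choice}(b), the purchases in the sale agree with those in the $j$-free sale until $j$ is bought. Up to that point, a bidder $i'$ to whom $j$ is permitted is offered $\hat A_{i'}+j$.

\emph{Case 1: $x\le\tau$.} If $\xi_j\tau<x$, then $i$ buys $j$ unless an earlier bidder has done so. In both cases $g_j\ge\xi_j\tau$. The expected gain is therefore at least
\[\int_{\theta_k}^{x/\tau}\frac{z\tau}{\lambda_kz}\,dz=\frac{x-\theta_k\tau}{\lambda_k}.\]

\emph{Case 2: $x>\tau$.} Suppose that $\xi_j=1$. We claim that no bidder $i'<i$ buys $j$. This is clear if $j\in Z_{i'}$. Otherwise $j\notin Z_{i'}^-$, and since $j$ is not closed to $i$,
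\[b_{i'}(j\mid A_{i'}^-)=y_{i'j}\le\tau=p_j .\]
The items of $A_{i'}^-$ have their homes on levels greater than $k$, so they have lower rank than $j$. By Lemma~\ref{lem:choice}(b), $j\notin C_{i'}(A_{i'}^-+j)$. Applying \eqref{eq:nested} to the $j$-free run gives $A_{i'}^-\subseteq\hat A_{i'}$. Lemma~\ref{lem:choice}(a) now yields $j\notin C_{i'}(\hat A_{i'}+j)$, which proves the claim.

Thus $i$ is offered $\hat A_i+j$. He buys $j$, and $g_j=x$. Since $\xi_j=1$ has probability $1/\lambda_k$, the expected gain is at least $x/\lambda_k$.
\end{proof}

\begin{lemma}\label{lem:contract}
For $0\le k\le L$,
\[\Phi_k\le16^{-6}\,\Phi_{k+1}+\frac{\lambda_k}{\sigma_k}\,\E[W_k].\]
\end{lemma}
\begin{proof}
In this proof, $\beta$ ranges over the nodes of level $k$. Combining \eqref{eq:gains}, (F1) and Lemma~\ref{lem:gain} gives
\[\E[W_k]\ge\frac{\sigma_k}{\lambda_k}\Bigl(\Phi_k-\theta_k\sum_{\beta,j}\E[\hat\tau_j(\beta)]\Bigr).\]
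A threshold is a maximum of $16^k$ nonnegative terms, so it is at most their sum. By Lemma~\ref{lem:exch},
\[\E[\hat\tau_j(\beta)]\le16^k\,\E[\hat Y_j(\beta,R_\beta)].\]
If $k<L$, then by definition $\hat Y_j(\beta,R_\beta)$ is the maximum of $x_j(\gamma)$ over the children $\gamma$ of $\beta$, and hence at most their sum. If $k=L$, it equals $\max_{i\in R_\beta}v_i(\{j\})\le\OPT$. In both cases $\sum_{\beta,j}\E[\hat Y_j(\beta,R_\beta)]\le\Phi_{k+1}$. The lemma follows from $16^k\theta_k=16^{-6}$.
\end{proof}

\subsection{Proof of the Competitive Ratio}
Let $A_i$ be the offer to buyer $i$ in the sale at the root, and let $S_i=C_i(A_i)$. Take $j\in T_i\setminus S_i$, and let $\hat A_i$ be his offer at the root in the $j$-free run. By (F2) and Lemma~\ref{lem:stock}, $\hat A_i\subseteq A_i-j$. By (F2), $j$ is not closed to $i$ in that run. Lemma~\ref{lem:choice}(d) and (c) therefore give
\[v_i(S_i+j)-v_i(S_i)\le b_i(j\mid A_i-j)\le b_i(j\mid\hat A_i)\le x_j(\rt).\]
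By monotonicity and submodularity, $v_i(T_i)\le v_i(S_i)+\sum_{j\in T_i}x_j(\rt)$. The sets $T_i$ are disjoint and contain only items whose home is the root. We sum over $i$, take expectations, and use (F1) and Lemma~\ref{lem:avail} to obtain
\begin{equation}\label{eq:dual}
0.198\,\OPT\le\E[W_0]+\sigma_0\Phi_0 .
\end{equation}

Next we apply Lemma~\ref{lem:contract} for $k=0,\dots,L$. Since $\sigma_0/\sigma_k=16^{3k}$ and $\sigma_0\le1$,
\[\sigma_0\Phi_0\le\sum_{k=0}^L\lambda_k16^{-3k}\,\E[W_k]+16^{-6(L+1)}\,256^Lm\,\OPT .\]
The last term is at most $16^{-6}\OPT$, because $m\le16^{4L}$. For $k\ge1$ we have $W_k\le\OPT$ and $\lambda_k=1+(k+6)\ln16\le21k$. Moreover,
\[16^{-6}+\sum_{k\ge1}\frac{21k}{4096^k}=16^{-6}+\frac{21\cdot4096}{4095^2}<0.006 .\]
With $\lambda_0<17.64$, this gives $\sigma_0\Phi_0\le17.64\,\E[W_0]+0.006\,\OPT$. Substituting into \eqref{eq:dual},
\[\E[W_0]\ge\frac{0.192}{18.64}\,\OPT\ge\frac{\OPT}{100}.\]
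This proves Proposition~\ref{prop:core}, and with it Theorem~\ref{thm:main}.\qed

\section{Items with Multiplicities}\label{sec:copies}
We now prove Theorem~\ref{thm:copies}. We follow~\cite{R19}, except that an optimal single-item rule decides how many copies of each item take part in the current local optimum.

Let $M=\sum_jB_j$. Choose $N>\max\{n,M\}$ such that $r_{B_j}(N)-M/N\ge r_{B_j}-\varepsilon$ for all $j$. As in~\cite{R19}, insert bidders of value zero at uniformly random positions until there are $N$ bidders. Give the arrivals the names $1,\dots,N$ in uniformly random order. The map from bidders to names is independent of the arrival order, and we condition on it.

\paragraph{The Single-Item Rule}
Consider picking at most $B_j$ out of $N$ candidates. Let $H_t^j$ be the number of the $B_j$ best candidates among the first $t$. The relative ranks of the arrivals are independent and uniform, and the first $t$ of them are independent of $H_t^j$. If the $t$-th arrival has relative rank $\ell$, he is among the $B_j$ best with probability $\Pr[H_t^j\ge\ell]$. This is nonincreasing in $\ell$ and vanishes for $\ell>B_j$.

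Forbidding picks in the first $M$ steps lowers the optimal fraction by at most $M/N$. By backward induction, some optimal rule under this restriction has the following form. After $s$ picks, it picks the $t$-th arrival exactly if his relative rank is at most an integer $c_j(t,s)$. Here $0\le c_j(t,s)\le B_j$, and $c_j(t,s)=0$ if $t\le M$ or $s=B_j$. The number $s_t^j$ of picks after step $t$ is a Markov chain that moves up with probability $c_j(t,s_{t-1}^j)/t$. Counting the top candidates picked, we get
\begin{equation}\label{eq:single}
\frac1{B_j}\sum_{t=1}^N\frac1t\,\E\bigl[\min\{c_j(t,s_{t-1}^j),H_t^j\}\bigr]\ge r_{B_j}-\varepsilon,
\end{equation}
where $s_{t-1}^j$ and $H_t^j$ are independent.

\paragraph{The Mechanism}
Let $I_t$ be the set of the first $t$ bidders and $i_t$ the $t$-th bidder. Let $s_t=(s_t^j)_j$ now count the copies sold up to step $t$. Nothing is sold in the first $M$ steps. In a step $t>M$, put $c_j=c_j(t,s_{t-1}^j)$, so that $\sum_jc_j\le t-1$.

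Compute a maximum-weight assignment in which each bidder of $I_t$ gets at most one item and exactly $c_j$ of them get item $j$. Break ties by a fixed rule based on the names, and call the weight $\OPT(I_t,c)$. If $i_t$ is assigned $j$, he receives a copy of $j$ at the price
\[\OPT(I_{t-1},c)-\OPT(I_{t-1},c-\mathbf 1_j)\ \ge0,\]
where $\mathbf 1_j$ is the $j$-th unit vector. A copy is left whenever $c_j>0$.

The best assignment that gives $j$ to $i_t$ has weight $v_{i_t}(\{j\})+\OPT(I_{t-1},c-\mathbf 1_j)$. The best one that gives him nothing has weight $\OPT(I_{t-1},c)$. So he receives his favourite option from a menu that does not depend on his report, and the mechanism is universally truthful.

\begin{lemma}\label{lem:indep}
For every $t$, the vector $s_t$ is independent of $I_t$. Given $I_t$ and $s_{t-1}$, the bidder $i_t$ is uniform in $I_t$. Each coordinate $s_t^j$ has the same distribution as under the single-item rule.
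\end{lemma}
\begin{proof}
We use induction on $t$, starting from $s_0=0$. Given $I_t$ and $i_t$, the earlier bidders are in uniformly random order. By the induction hypothesis, $s_{t-1}$ is therefore independent of $(I_t,i_t)$. This gives the second statement. The assignment of step $t$ is determined by $I_t$ and $s_{t-1}$. Given these two, a copy of $j$ is thus sold with probability $c_j(t,s_{t-1}^j)/t$, and at most one copy is sold in total. These probabilities do not depend on $I_t$, which gives the other two statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copies}]
By Lemma~\ref{lem:indep}, step $t>M$ contributes expected welfare $\E[\OPT(I_t,c)]/t$. Fix an optimal assignment of all $N$ bidders that uses every copy. Let $Q_j$ be the set of $B_j$ bidders who get $j$, and let $\OPT_j$ be their total value.

For each $j$, assign $j$ to a uniformly random subset of $Q_j\cap I_t$ of size $\min\{c_j,|Q_j\cap I_t|\}$, and fill the remaining places arbitrarily. The set $I_t$ is uniformly random and, by the proof of Lemma~\ref{lem:indep}, independent of $c$. So $|Q_j\cap I_t|$ is distributed as $H_t^j$, and all members of $Q_j$ are equally likely to be in the chosen subset. Hence
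\[\E[\OPT(I_t,c)]\ge\sum_j\frac{\OPT_j}{B_j}\,\E\bigl[\min\{c_j(t,s_{t-1}^j),H_t^j\}\bigr].\]
Divide by $t$, sum over $t$, and apply \eqref{eq:single}. The expected welfare is at least $\sum_j(r_{B_j}-\varepsilon)\OPT_j$.
\end{proof}

\section{Discussion and Outlook}

\paragraph{The Constant}
The best truthful ratio for gross substitutes in the secretary model lies between $e$ and $100$. We chose the parameters for easy calculation, and we do not know whether $e$ can be attained. Most of our loss is the factor $\lambda_0$, which comes from the wide range of the random prices at the root.

\paragraph{Submodular Valuations}
The proof does not extend to all submodular valuations. Beyond submodularity, it relies on Lemma~\ref{lem:choice}(a): a larger offer never makes a rejected item attractive. This is why a threshold computed from the markets below a node still protects an item after the other items of that node are added. General submodular valuations lack this property.

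\section{Conclusion}
Gross substitutes bidders admit a universally truthful mechanism with a constant competitive ratio, in random order or, given one sample per bidder, in any fixed and known order. The proof does not need the unsold items to be independent of the arrived bidders. It uses exchangeability on each level of a tree of markets, and a contraction from each level to the next. For unit-demand bidders, the original independence argument extends to items with several copies, where it matches the limiting guarantee of the best comparison-based rule for a single item.

\begin{thebibliography}{99}
\small
\bibitem{AKS21} S.~Assadi, T.~Kesselheim and S.~Singla. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. SODA 2021.
\bibitem{AS19} S.~Assadi and S.~Singla. Improved truthful mechanisms for combinatorial auctions with submodular bidders. FOCS 2019.
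\bibitem{AKW14} P.~Azar, R.~Kleinberg and S.~M.~Weinberg. Prophet inequalities with limited information. SODA 2014.
\bibitem{BDLSV26} K.~B\'erczi, S.~Dughmi, V.~Livanos, J.~A.~Soto and V.~Verdugo. The strong secretary conjecture is true for linear matroids. arXiv:2609.20797, 2026.
\bibitem{BJS14} N.~Buchbinder, K.~Jain and M.~Singh. Secretary problems via linear programming. \emph{Mathematics of Operations Research} 39, 2014.
\bibitem{CCJ15} T-H.~H.~Chan, F.~Chen and S.~H.-C.~Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP: Impacts on online $K$-item auction and bipartite $K$-matching with random arrival order. SODA 2015.
\bibitem{CZ26} A.~Cristi and J.~Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511, 2026.
\bibitem{DFLLR21} P.~D\"utting, F.~Fusco, P.~Lazos, S.~Leonardi and R.~Reiffenh\"auser. Prophet inequalities for matching with a single sample. arXiv:2104.02050, 2021.
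\bibitem{DKLRS24} P.~D\"utting, T.~Kesselheim, B.~Lucier, R.~Reiffenh\"auser and S.~Singla. Online combinatorial allocations and auctions with few samples. FOCS 2024.
\bibitem{Dynkin63} E.~B.~Dynkin. The optimum choice of the instant for stopping a Markov process. \emph{Soviet Mathematics Doklady} 4, 1963.
\bibitem{FMMR25} M.~Feldman, S.~Mauras, D.~Mohan and R.~Reiffenh\"auser. Online combinatorial allocation with interdependent values. arXiv:2507.23500, 2025.
\bibitem{GS99} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87, 1999.
\bibitem{KC82} A.~S.~Kelso and V.~P.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica} 50, 1982.
\bibitem{KRTV13} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA 2013.
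\bibitem{KRTV14} T.~Kesselheim, K.~Radke, A.~T\"onnis and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. STOC 2014.
\bibitem{Kleinberg05} R.~Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. SODA 2005.
\bibitem{KV12} P.~Krysta and B.~V\"ocking. Online mechanism design (randomized rounding on the fly). ICALP 2012.
\bibitem{PL17} R.~Paes Leme. Gross substitutability: An algorithmic survey. \emph{Games and Economic Behavior} 106, 2017.
\bibitem{R19} R.~Reiffenh\"auser. An optimal truthful mechanism for the online weighted bipartite matching problem. SODA 2019; arXiv:2103.03193.
\bibitem{RS26} A.~Rubinstein and S.~Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.
\bibitem{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. STOC 2013.
\end{thebibliography}

\end{document}
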